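\documentclass{article}
\usepackage{fullpage,natbib,booktabs,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\Phi_{\mathrm{exact}}}
\newcommand{\Px}{\Phi_{\mathrm{prox}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\prog}{prog}

\title{Exact-Form Regret with Stochastic Gradients and\\ the Sample Complexity of Conservative Correlated Equilibria}
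\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact gradients, online gradient descent has dimension-free $O(\sqrt T)$
regret against smooth exact-form deviations and against all proximal
deviations, just as it does against fixed comparators. The associated
refinements of coarse correlated equilibrium therefore appear to cost nothing.
We determine their cost when gradients are only estimated. With unbiased noise
of variance $\sigma^2\le1$, the minimax regret is
$\Theta(\sqrt T+\sigma^{2/3}T^{2/3})$ for exact-form deviations and
$\Theta(\sqrt T+\sigma^{1/2}T^{3/4})$ for proximal deviations. The lower bounds
hold for every randomized learner against oblivious linear losses, the first
already in polylogarithmic dimension. Stochastic gradient descent attains both
rates with suitable steps and batches, whereas without batching its proximal
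regret can be linear. The separation persists offline. In convex games with
many players, the number of stochastic gradient queries needed by any
algorithm is $\widetilde\Theta(\eps^{-3})$ for an $\eps$-conservative
correlated equilibrium and $\widetilde\Theta(\eps^{-4})$ for an $\eps$-proximal
correlated equilibrium, compared with $\widetilde\Theta(\eps^{-2})$ for a coarse
one. Thus two notions that coincide at $\eps=0$ have different sample
complexities. The main step is to show that exact-form constraints force play
to visit many separated regions, in each of which a deviation can fit the noise.
\end{abstract}

\section{Introduction}

Gradient descent is known for its tolerance of noise. Replacing each gradient
by an unbiased estimate of bounded variance leaves the external regret of order
$\sqrt T$ \citep{ny83,zinkevich}. Players who only sample their gradients
consequently reach an $\eps$-coarse correlated equilibrium (CCE) in
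$\widetilde O(\eps^{-2})$ rounds, as they would with exact feedback.

The guarantee of gradient descent has recently been strengthened considerably.
\citet{ahunbay} showed that it controls deviations along gradient fields, and
\citet{cai} showed that it controls every proximal map. \citet{sfj} explained
these results through exactness: the regret against a feasible map $\phi$
telescopes when $x-\phi(x)$ is the gradient of a potential. The resulting
notions are conservative correlated equilibrium (ConCE) and proximal correlated
equilibrium (PCE), and \citet{sfj} prove that they agree at zero approximation
error. Both deviation classes are infinite-dimensional, yet the regret is still
$O(\sqrt T)$ in every dimension. These bounds concern the gradients that the
learner actually receives.

In this paper, we ask what can be guaranteed for the true losses when the
learner receives estimates. Table~\ref{tab} gives the answer. Noise separates
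the three deviation classes polynomially, and no algorithm avoids the
separation. Suitably tuned stochastic gradient descent is optimal for each
class, both as an online learner and, up to logarithms, as a method for
computing equilibria.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Deviations (equilibrium) & Regret, exact gradients & Regret, noise $\sigma\le1$ & Stochastic queries\\
\midrule
Constant (CCE) & $\sqrt T$ & $\sqrt T$ & $\eps^{-2}$\\
Exact-form (ConCE) & $\sqrt T$ & $\sqrt T+\sigma^{2/3}T^{2/3}$ & $\eps^{-3}$\\
Proximal (PCE) & $\sqrt T$ & $\sqrt T+\sigma^{1/2}T^{3/4}$ & $\eps^{-4}$\\
\bottomrule
\end{tabular}
\caption{Dimension-free minimax rates. Regrets are tight up to constants and
query bounds up to logarithms. The four lower right entries are proved here.}
\label{tab}
\end{table}

A short calculation suggests the exponent $2/3$. Against one fixed deviation,
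noise contributes nothing in expectation. An equilibrium, however, must
withstand all deviations at once. If the learner spends $\tau$ rounds near each
of $T/\tau$ separated points, an exact field can take unrelated values at these
points. It can then collect an estimation error of order $\sigma\sqrt\tau$ at
each of them, for a total of $\sigma T/\sqrt\tau$. Gradient descent can move
this slowly by using step size $1/\tau$, at the price of a telescoping term of
order $\tau$. The two terms balance at $\tau=(\sigma T)^{2/3}$.

The difficulty is to show that \emph{every} learner pays for moving slowly.
A learner that has done well in the past holds a surplus against most
deviations, and it can spend that surplus to ignore a new loss. We use a
hierarchy of exact deviations, each acting only in a recently discovered
region, where no large surplus can exist. This shows that a learner with
exact-form regret $R$ must follow suitable targets that change every $O(R)$
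rounds. Proximal maps can distinguish actions however close they are, so for
them it suffices to force many distinct actions. This leads to the exponent
$3/4$.

Finally, we remove the online protocol. An algorithm that computes an
equilibrium chooses its own queries and may output any distribution. We build a
game in which the actions of the other players determine a time index for each
player, and in which at most one player can be ahead of its own index. Any
equilibrium that an algorithm can find then resembles a run of online learning,
although the algorithm chooses the weight of each round. A second tracking
argument handles arbitrary weights.

\paragraph{Contributions relative to prior work.}
Relative to \citet{sfj} and \citet{cai}, our upper bounds add a uniform estimate
of the noise to their pathwise inequalities. The main contribution is the four
matching lower bounds. To our knowledge, these are the first results showing
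that exact-form or proximal deviations have a worse minimax rate than fixed
comparators. \citet{sfj} note that the equality of ConCE and PCE need not extend
to quantitative guarantees. We show that the two sample complexities differ by
a factor $1/\eps$, up to logarithms.

\section{Related Work}

The $\Phi$-regret framework is due to \citet{gj}. General algorithms and bounds
usually proceed by learning the deviation class itself or by controlling its
sequential complexity \citep{ggm,rst}. This approach handles linear deviations
on general convex sets \citep{linear}. The guarantees of \citet{ahunbay},
\citet{cai} and \citet{sfj} instead come from telescoping and involve no uniform
convergence over deviations. This is why noise can change their rates.

For unrestricted swap regret, exponential lower bounds hold even with exact
feedback \citep{dagan,peng,efg}. From these works we take the idea of organizing
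losses along a tree, and from \citet{efg} the use of random, nearly orthogonal
vectors. Their deviations cannot be used here, since our classes admit
$O(\sqrt T)$ regret without noise. The complexity of full correlated equilibria
in convex games is studied by \citet{beyond}.

The exponent $2/3$ also arises in non-stationary stochastic optimization, through
the same accounting of estimation error over blocks \citep{besbes}. There the
comparator moves by definition, while here the need to move has to be derived.
Our proximal bound uses a trade-off between regret and the number of distinct
actions that parallels the one for switching constraints \citep{chen}.

Hiding a chain of directions in a random orthonormal frame is a standard device
for oracle lower bounds \citep{ws,carmon}. \citet{arjevani} use it to obtain the
exponents $3$ and $4$ for finding stationary points of nonconvex functions.
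In their setting, noise slows the discovery of the chain. In ours, discovery is
fast and the cost lies in the size of every equilibrium that can be found. Our
dyadic representation of thresholds is the one familiar from private
counting \citep{dwork}.

\section{Setting and Notation}

The action set $K\subset\R^d$ is compact and convex, with diameter at most one.
Norms are Euclidean, $\Pi_K$ denotes projection, and $\iota_K$ is the convex
indicator of $K$. We write $\ball^m$ for the unit ball and
$C^m=[-m^{-1/2},m^{-1/2}]^m$ for the inscribed cube.

In round $t$, a possibly randomized learner plays $x_t\in K$ and faces a loss
vector $g_t$ with $\norm{g_t}\le1$. It observes only $\hat g_t=g_t+\xi_t$.
Conditionally on the past, on $x_t$ and on $g_t$, the noise has mean zero and
$\E\norm{\xi_t}^2\le\sigma^2$. For a class $\Phi$ of maps $K\to K$, set
\[
 \Reg_T(\Phi)=\sup_{\phi\in\Phi}\sum_{t=1}^T\ip{g_t}{x_t-\phi(x_t)}.
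\]
We study $\E\Reg_T(\Phi)$. Taking the supremum inside the expectation is what
makes the realized empirical distribution an approximate equilibrium.

\begin{definition}[Deviation classes]
The class $\Ex$ consists of the maps $\phi:K\to K$ with
$x-\phi(x)=\nabla\Psi(x)$, where $\Psi$ is differentiable near $K$ and
$\nabla\Psi$ is $1$-Lipschitz on $K$. The class $\Px$ consists of the maps
\[
 \prox_F(x)=\operatorname*{arg\,min}_q\bigl\{F(q)+\tfrac12\norm{q-x}^2\bigr\},
\]
where $F=f+\iota_K$ is proper, lower semicontinuous and $\rho$-weakly convex
for some $\rho<1$.
\end{definition}

These are the normalized class $\Ex(1,1)$ and the unrestricted proximal class of
\citet{sfj}. Both contain the identity and all constant maps, and both are
preserved by dilating $K$. We use two known bounds. For arbitrary vectors $v_j$
and iterates $x_{j+1}=\Pi_K(x_j-\eta v_j)$,
\begin{align}
 \sum_j\ip{v_j}{x_j-\phi(x_j)}&\le\frac1\eta+\eta\sum_j\norm{v_j}^2
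 &&(\phi\in\Ex),\label{eq:gd-exact}\\
 \sum_j\ip{v_j}{x_j-\phi(x_j)}&\le\frac1{2\eta}+\frac\eta2\sum_j\norm{v_j}^2
 &&(\phi\in\Px).\label{eq:gd-prox}
\end{align}
The first is \citet[Theorem~4.1]{sfj} and the second is \citet[Theorem~1]{cai}.

Implicit constants are absolute. Appendix~\ref{app:prelim} collects the tools
for constructing deviations. The remaining appendices prove the results in the
order in which they are stated.

\section{Stochastic Gradient Descent Controls Both Classes}\label{sec:upper}

Stochastic gradient descent (SGD) with batch size $b$ and step size $\eta$ plays
the same point $x$ for $b$ rounds and then moves to
$\Pi_K(x-\frac\eta b\sum_t\hat g_t)$, where the sum runs over the batch.

\begin{theorem}\label{thm:upper}
For every $T$ and $\sigma\ge0$, each of the bounds
\[
 \E\Reg_T(\Ex)=O\bigl(\sqrt T+\sigma^{2/3}T^{2/3}\bigr),\qquad
 \E\Reg_T(\Px)=O\bigl(\sqrt T+\sigma^{1/2}T^{3/4}\bigr)
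\]
is attained by SGD with parameters depending only on $T$ and $\sigma$, against
every adaptive adversary.
\end{theorem}

For $\sigma=1$, the first bound uses $b=1$ and $\eta\asymp T^{-2/3}$. Summation
by parts then controls the noise uniformly over Lipschitz displacements.
Proximal maps have no common Lipschitz constant, and the second bound instead
uses $b\asymp\sqrt T$ to make each step accurate.

The term $\sqrt T$ is necessary already for constant deviations, by the usual
example of random signs on an interval. The next two sections show that the
other terms are necessary too.

\section{Exact-form Regret Forces Tracking}\label{sec:exact}

\begin{theorem}\label{thm:exact}
For every $T\ge2$ and $\sigma\in[1/T,1]$, there is an action set of dimension
$O(\log^4T)$ with the following property. For every randomized learner, some
fixed loss sequence with noise $\norm{\xi_t}\le\sigma$ gives
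\[
 \E\Reg_T(\Ex)=\Omega\bigl(\sigma^{2/3}T^{2/3}\bigr).
\]
\end{theorem}

We describe the instance. Fix an integer $\tau\le T$ and choose $D\ge1$ so that
$T'=2^{D-1}\tau\in(T/2,T]$. For $0\le i\le D$, split $[T']$ into consecutive
\emph{level-$i$ blocks} of length $\tau_i$, where $\tau_0=\tau$ and
$\tau_i=2^{i-1}\tau$ for $i\ge1$. Blocks of different levels are regarded as
distinct. Let $v_i(t)$ be the level-$i$ block containing $t$. With
$r_i=1/(5(i+1))$, set
\[
 K=r_0[-1,1]\times r_0C^m\times r_1\ball^m\times\dots\times r_D\ball^m,
\]
and write its points as $(r_0z,r_0x^0,\dots,r_Dx^D)$. Its diameter is less than
one. Draw an independent uniform vertex $y_v$ of $C^m$ for every block $v$ and
an independent uniform sign $\zeta_t$ for every round. The losses are
\begin{equation}\label{eq:instance}
 g_t=\bigl(\tfrac\sigma2\zeta_t,\,-r_0y_{v_0(t)},\dots,-r_Dy_{v_D(t)}\bigr)
 \qquad(t\le T'),
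\end{equation}
and zero afterwards. Each round is independently \emph{erased} with probability
$1/2$. The first coordinate of $g_t$ is reported as zero in erased rounds and is
doubled otherwise. All other coordinates are reported exactly.

Call round $t$ \emph{aligned at level $i$} if
$\ip{y_{v_i(t)}}{x_t^i}\ge15/16$. A \emph{truncation} of the instance replaces
all losses after a fixed round by zero.

\begin{lemma}[Tracking]\label{lem:tracking}
There are an absolute $\delta>0$ and a choice of $m=O(\log^3T)$ for which the
following holds. Suppose that $\E\Reg_T(\Ex)\le\delta^2\tau$ on every truncation
of \eqref{eq:instance}. Let $U$ count the rounds in $[T']$ that are not aligned
at level $0$. Then there is an event $\mathcal G$, determined by the vectors
$y_v$ and the actions, such that
\[
 \Pr(\mathcal G)\ge9/10,\qquad \E[U\one_{\mathcal G}]\le T'/10,
\]
and on $\mathcal G$ the vectors $y_v$ have pairwise inner products at most $1/16$.
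\end{lemma}

To test a block $v$, we push $x^i$ toward $y_v$, but only where $x^{i+1}$ is near
the vector of the enclosing block. That region has no older history. Exactness
requires an accompanying move of $x^{i+1}$, and we choose the potential so that
this move is also profitable.

\begin{remark}
The balls and the cube have different purposes. A small sideways move on a
sphere costs only second order, which makes the tracking test work. That cost
would still overwhelm the gain from fitting noise. On the cube there are
potentials that distinguish the vertices and whose gradients can be followed in
either direction, so that their cost cancels by symmetry.
\end{remark}

The low dimension has a consequence for linear bandits, where external regret
$\mathrm{poly}(d)\,\widetilde O(\sqrt T)$ is attainable \citep{ahr}.

\begin{corollary}[Bandit feedback]\label{cor:bandit}
Suppose that $r\ball^d\subseteq K$, that the losses are oblivious, and that the
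learner observes $\ip{g_t}{x_t}$ plus centered noise bounded by one. Then
$\E\Reg_T(\Ex)=O(\sqrt{d/r}\,T^{3/4})$ is attainable. For no $a<2/3$ is a bound
$\mathrm{poly}(d/r)\,T^a$ attainable on all such sets.
\end{corollary}

\section{Proximal Deviations Fit the Noise at Every Action}\label{sec:prox}

Let $K=K_1\times\frac14\ball^{4T}$, where $K_1$ lies in a ball of radius $1/4$.
Consider losses $g_t=(g_t',\frac\sigma2\zeta_t)$, where $\sigma\le1$, the
sequence $g'_t$ is oblivious with $\norm{g'_t}\le1/2$, and the $\zeta_t$ are
independent uniform vertices of $C^{4T}$. As before, the second component is
erased or doubled with equal probability. Let $H_a$ be the number of erased
rounds in which the action $a$ is played.

\begin{lemma}\label{lem:atoms}
Every learner has $\E\Reg_T(\Px)\ge\frac\sigma{32}\,\E\sum_a\sqrt{H_a}$.
\end{lemma}

A learner must therefore repeat its actions. In particular, the batching in
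Theorem~\ref{thm:upper} cannot be replaced by smaller steps.

\begin{corollary}\label{cor:sgd}
Let $K_1=[-\frac14,\frac14]$. For every initial point and every fixed sequence
of positive step sizes, SGD with batch size one has
$\E\Reg_T(\Px)\ge\sigma T/64$ on some loss sequence.
\end{corollary}

On the other hand, external regret well below $T/\sqrt N$ can require $N$
different actions. Balancing this against the lemma gives the optimal rate.

\begin{theorem}\label{thm:prox}
For every $T\ge2$ and $\sigma\in[T^{-1/2},1]$, there is an action set of
dimension $O(T\log T)$ with the following property. For every randomized
learner, some fixed loss sequence with noise $\norm{\xi_t}\le\sigma$ gives
\[
 \E\Reg_T(\Px)=\Omega\bigl(\sigma^{1/2}T^{3/4}\bigr).
\]
\end{theorem}

\section{Conservative Correlated Equilibria from Samples}\label{sec:games}

Consider an $n$-player game with known compact convex action sets of diameter at
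most one. Each loss $\ell_i$ is jointly continuous. It is convex and
differentiable in the action of player $i$, with gradient norm at most one.
A \emph{query} is an action profile. The oracle answers with an unbiased
estimate of every player's gradient, each within distance one of its mean.
An algorithm queries adaptively and outputs an arbitrary Borel distribution
$\mu$ on profiles. We call $\mu$ an $\eps$-ConCE if
\[
 \E_{a\sim\mu}\bigl[\ell_i(a)-\ell_i(\phi(a_i),a_{-i})\bigr]\le\eps
\]
for every player $i$ and every $\phi\in\Ex$. We call it an $\eps$-PCE if the same
holds with $\Px$. These definitions use actual gains, without linearization.

\begin{theorem}[Sample complexity]\label{thm:games}
With probability at least $2/3$, simultaneous SGD finds an $\eps$-ConCE with
$O(\eps^{-3}\log(n/\eps))$ queries and an $\eps$-PCE with
$O(\eps^{-4}\log(n/\eps))$ queries. Conversely, for all sufficiently small
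$\eps$, any randomized algorithm that succeeds with probability $2/3$ in all
games with at most $\lceil1/\eps\rceil$ players needs
\[
 \eps^{-3}/\log^{O(1)}(1/\eps)\ \text{ queries for an $\eps$-ConCE},\qquad
 \eps^{-4}/\log^{O(1)}(1/\eps)\ \text{ queries for an $\eps$-PCE}.
\]
\end{theorem}

The lower bounds allow centralized computation, averaging over independent runs,
and continuous output distributions. None of these improves on uncoupled SGD by
more than logarithmic factors.

Both bounds come from one family of games. We show that in any ConCE that can be
found, some player's action identifies its time index to within a window of
probability $\widetilde O(\eps)$, and does so through separated regions. A finer
test shows that, with constant probability, the action identifies a window of
probability $\widetilde O(\eps^2)$, though only through small coordinates.
Exact-form deviations can use the first piece of information, and proximal
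deviations can also use the second. In either case, a typical window needs
$\widetilde\Omega(\eps^{-2})$ samples of its own.

\section{Conclusion}

Exactness lets gradient descent satisfy an infinite-dimensional family of
constraints at the rate of external regret. With estimated gradients, the size
of that family has a cost. We have determined this cost for the two Euclidean
classes, online and offline, and shown that SGD is optimal for both.

Three questions remain. The bandit exponent lies between $2/3$ and $3/4$. Our
online lower bounds use product action sets, and we do not determine the rates
for linear losses on a single ball or in fixed dimension. Finally, our games
have about $1/\eps$ players, and their gradients vary rapidly with the actions
of the opponents. It is open whether two-player games, or games that are
uniformly smooth in all actions, need as many samples.

\appendix

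\section{Preliminaries}\label{app:prelim}

Fix a smooth nondecreasing $\chi:\R\to[0,1]$ that vanishes on $(-\infty,3/4]$ and
equals one on $[7/8,\infty)$. For independent uniform signs $\zeta_j$ and fixed
vectors $v_0,v_1,\dots$, symmetry and the Khinchin--Kahane inequality
\citep{lo} give
\begin{equation}\label{eq:khinchin}
 \E\Bigl\lVert v_0+\sum_{j\ge1}\zeta_jv_j\Bigr\rVert
 \ge\Bigl(\frac12\sum_{j\ge1}\norm{v_j}^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:test}
Let $f$ be differentiable near $K$, with $\nabla f$ $\frac12$-Lipschitz on $K$.
Then $\prox_{f+\iota_K}\in\Ex\cap\Px$. Its value at $x\in K$ is the unique
solution of $q=\Pi_K(x-\nabla f(q))$. In particular,
$\norm{q-x}\le\norm{\nabla f(q)}$, and $q=x$ if $\nabla f(x)=0$.
\end{lemma}

\begin{proof}
The function $f+\iota_K$ is $\frac12$-weakly convex. The proximal objective is
therefore strongly convex, and the equation is its optimality condition. The
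displacement is the gradient of the Moreau envelope
\citep[Theorem~5.1]{sfj}. Comparing two optoptimality conditions gives $\ip{x-x'}{q-q'}\ge\frac12\norm{q-q'}^2$, which is
equivalent to $\norm{(x-q)-(x'-q')}\le\norm{x-x'}$.
\end{proof}

We call this map the \emph{test} generated by $f$. On a product set, it moves
only the factors on which $f$ depends.

\begin{lemma}\label{lem:push}
Let $P=\ball^m$ and $\norm y=1$, or let $P=C^m$ and let $y$ be a vertex. For
$x\in P$ and $\beta\in[0,1]$,
\[
 \ip{y}{\Pi_P(x+\beta y)-x}\ge\tf\beta2\bigl(1-\ip yx\bigr)\ge0.
\]
\end{lemma}

\begin{proof}
On the ball, put $a=\ip yx$. Projection divides by a number in $[1,1+\beta]$.
The left side is thus at least $\beta(1-a)/(1+\beta)$ if $a+\beta\ge0$, and at
least $\beta$ otherwise. On the cube, apply $\min\{1-a,\beta\}\ge\beta(1-a)/2$
to each $a=m\,y[k]x[k]$ and average over $k$.
\end{proof}

\begin{lemma}\label{lem:cube}
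Let $(c_v)$ be vertices of $C^m$ with pairwise inner products at most $1/16$, and
let $\ball$ be a unit ball of any dimension. There are smooth functions
$\chi_v:C^m\to[0,1]$ with $\norm{\nabla\chi_v}=O(1)$ and with $\chi_v(w)=1$
whenever $\ip{c_v}w\ge15/16$. Moreover, for an absolute $\alpha_0>0$ and all
$s_v\in\ball$, the map
\[
 (w,z)\longmapsto(w,z)-\alpha_0\nabla\Bigl[\tfrac12\norm z^2+\sum_v\chi_v(w)\ip{s_v}z\Bigr]
\]
belongs to $\Ex$ on $C^m\times\ball$.
\end{lemma}

\begin{proof}
Set $S(w)[k]=m^{-1/2}\sin(\frac\pi2\sqrt m\,w[k])$ and
$\chi_v(w)=\chi(\ip{c_v}{S(w)})$. The inequality $1-\sin(\pi a/2)\le2(1-a)$ on
$[-1,1]$ gives $1-\ip{c_v}{S(w)}\le2(1-\ip{c_v}w)$, so $\chi_v=1$ where claimed.
Since $\norm{S(w)}\le1$ and $\norm{c_v+c_{v'}}<3/2$ for $v\ne v'$, the supports
of the $\chi_v$ are disjoint. The gradient and Hessian of $\ip{c_v}{S(w)}$ have
norms at most $\pi/2$ and $\pi^2/4$. Hence the bracket has Hessian of norm $O(1)$.

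It remains to check feasibility. The new $z$ is
$(1-\alpha_0)z-\alpha_0\sum_v\chi_v(w)s_v\in\ball$. The move of $w[k]$ has size
\[
 O\bigl(\alpha_0m^{-1/2}\cos(\tfrac\pi2\sqrt m\,w[k])\bigr)
 =O\bigl(\alpha_0(m^{-1/2}-|w[k]|)\bigr),
\]
so $w$ stays in the cube when $\alpha_0$ is small.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\sigma\le\sqrt T$, since otherwise both bounds exceed $T$.
We will choose $\max\{1,\sigma^2\}\le b\le T$. Pad the sequence with zeros to
obtain $N=\lceil T/b\rceil\le2T/b$ batches. Index the iterates by batches, and
let $v_j$ and $\bar\xi_j$ be the average feedback and average noise in batch $j$.
With $\nu=\sigma/\sqrt b\le1$, orthogonality of martingale differences gives
\begin{equation}\label{eq:moments}
 \E\Bigl\lVert\sum_{j\in J}\bar\xi_j\Bigr\rVert^2\le\nu^2|J|
 \quad\text{for every interval }J.
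\end{equation}
In particular, $\E\norm{v_j}^2\le4$. Writing $D_j=x_j-\phi(x_j)$, the regret
against $\phi$ is $b\sum_j\ip{v_j-\bar\xi_j}{D_j}$.

For $\Px$, take $\eta=1/(2\sqrt N)$. By \eqref{eq:gd-prox} and $\norm{D_j}\le1$,
\[
 \E\Reg_T(\Px)\le b(2\sqrt N+\nu N)=O\bigl(\sqrt{bT}+\sigma T/\sqrt b\bigr).
\]
Now set $b=\max\{1,\lceil\sigma\sqrt T\rceil\}$.

For $\Ex$, take $k=\lceil\max\{\sqrt N,(\nu N)^{2/3}\}\rceil\le N$ and
$\eta=1/k$. Divide the batches into at most $2N/k$ consecutive groups of size at
most $k$. In a group $\{s,\dots,e\}$, let $S_j=\sum_{l=j}^e\bar\xi_l$.
Summation by parts and $\norm{D_j-D_{j-1}}\le\eta\norm{v_{j-1}}$ yield
\[
 \Bigl|\sum_{j=s}^e\ip{\bar\xi_j}{D_j}\Bigr|
 \le\norm{S_s}+\eta\sum_{j=s+1}^e\norm{S_j}\norm{v_{j-1}}.
\]
The right side does not depend on $\phi$, and by Cauchy--Schwarz its mean is at
most $3\nu\sqrt k$. Together with \eqref{eq:gd-exact}, this gives
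\[
 \E\Reg_T(\Ex)\le b\bigl(k+4N/k+6\nu N/\sqrt k\bigr)
 =O\bigl(\sqrt{bT}+(\sigma T)^{2/3}\bigr).
\]
Set $b=\max\{1,\lceil\sigma^2\rceil\}$ and use $\sigma\sqrt T\le(\sigma T)^{2/3}$.
\end{proof}

\section{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:tracking}]
Put $\kappa=\delta/(D+1)$. Let $\mathcal G$ be the event that
$|\ip{y_v}{y_{v'}}|\le\kappa$ for all distinct blocks, and that
$|\ip{y_v}{x_t^i}|\le\kappa$ whenever $v$ has level $i$ and $t<\min v$. There are
$O(T^2)$ conditions, and in each of them $y_v$ is independent of the other
vector. By Hoeffding's inequality, some $m=O(\kappa^{-2}\log T)$ gives
$\Pr(\mathcal G)\ge9/10$.

Declare every round aligned at level $D+1$. For a level-$i$ block $v$, let $U_v$
count its rounds that are aligned at level $i+1$ but not at level $i$. Then
$U\le\sum_vU_v$.

Fix $v$ and truncate the instance after $v$. This does not change the actions up
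to that time. If $i<D$, let $p$ be the level-$(i+1)$ block containing $v$, and use
the test generated by
\[
 f=-\alpha r_i^2\,\chi(\ip{y_p}{x^{i+1}})\,(1+\ip{y_v}{x^i}),
 \qquad \alpha=\delta2^{-i/2}.
\]
If $i=D$, omit the factor $\chi$. Since $r_i\le2r_{i+1}$, the Hessian of $f$ on
$K$ has norm $O(\alpha)$, so Lemma~\ref{lem:test} applies for small $\delta$.
The test replaces $x^i$ and $x^{i+1}$ by
\[
 q^i=\Pi(x^i+\beta y_v),\qquad q^{i+1}=\Pi(x^{i+1}+\beta'y_p),
\]
where $\beta=\alpha\chi(\ip{y_p}{q^{i+1}})$ and $\beta'\in[0,1]$. The projections
are onto the unscaled factors. On $\mathcal G$, we account for the regret as
follows.
\begin{itemize}
\item Before $p$ we have $\nabla f=0$, so the test does nothing.
\item During $p$, the move at level $i+1$ has nonnegative gain by
Lemma~\ref{lem:push}.
\item At most $\tau_i$ rounds of $p$ precede $v$, and there are none if $i=0$.
In such a round, $\norm{x^i+\beta y_v}\le1+\beta\kappa+\beta^2/2$, so projection
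onto the ball moves this point by at most $\beta\kappa+\beta^2/2$. The current
level-$i$ vector has inner product at least $-\kappa$ with $y_v$. The gain at
level $i$ is therefore at least $-r_i^2(2\alpha\kappa+\alpha^2)$.
\item During $v$, the gain at level $i$ is nonnegative. In a round counted by
$U_v$, Lemma~\ref{lem:push} gives $\ip{y_p}{q^{i+1}}\ge15/16$, so $\beta=\alpha$.
The same lemma then shows that the gain is at least $r_i^2\alpha/32$.
\end{itemize}
Since $\Reg_T(\Ex)\ge0$ also outside $\mathcal G$, we obtain
\[
 \delta^2\tau\ge r_i^2\Bigl(\frac\alpha{32}\E[U_v\one_{\mathcal G}]
 -\tau_i(2\alpha\kappa+\alpha^2)\Bigr).
\]
We have $r_i^2\tau_i\ge2^i\tau/(50(i+1)^2)$, and level $i$ has $T'/\tau_i$ blocks.
Consequently,
\[
 \frac{\E[U\one_{\mathcal G}]}{T'}
 \le32\sum_{i=0}^D\Bigl(50\delta(i+1)^22^{-i/2}+2\kappa+\delta2^{-i/2}\Bigr)=O(\delta).
\]
This is at most $1/10$ for a small absolute $\delta$.
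\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $\tau=\lceil(\sigma T)^{2/3}\rceil$. If the hypothesis of
Lemma~\ref{lem:tracking} fails, averaging gives the required fixed sequence.
Suppose that it holds, and condition on everything except the signs $\zeta_t$ of
the erased rounds. The actions and $\mathcal G$ are then determined, while the
remaining signs are still independent and uniform.

On $\mathcal G$, apply Lemma~\ref{lem:cube} to the factors $(x^0,z)$ and the
level-$0$ vectors $y_v$. Maximizing over $s_v\in[-1,1]$ gives
\[
 \frac{\Reg_T(\Ex)}{\alpha_0r_0}\ge\frac\sigma2\sum_{t\le T'}\zeta_tz_t
 +\one_{\mathcal G}\sum_v\Bigl|A_v+\frac\sigma2\sum_{t\le T'\text{ erased}}\zeta_t\chi_v(x_t^0)\Bigr|,
\]
where each $A_v$ is determined by the conditioning. Outside $\mathcal G$, the
inequality follows by using the potential $z^2/2$ alone. The first sum has
unconditional mean zero, because $z_t$ is independent of $\zeta_t$.

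Let $n_v\le\tau$ count the erased rounds of $v$ that are aligned at level $0$.
In these rounds $\chi_v(x_t^0)=1$. By \eqref{eq:khinchin}, the term of $v$ has
conditional mean at least $\sigma\sqrt{n_v/8}\ge\sigma n_v/\sqrt{8\tau}$.
The lemma gives
\[
 \E\Bigl[\one_{\mathcal G}\sum_vn_v\Bigr]\ge\frac{T'}2-\frac{T'}{10}-\frac{T'}{10}.
\]
Hence $\E\Reg_T(\Ex)=\Omega(\sigma T/\sqrt\tau)=\Omega((\sigma T)^{2/3})$, and
averaging again gives a fixed sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bandit}]
Let $\gamma=\sqrt{d/r}\,T^{-1/4}$, which we may assume is at most one. With
probability $\gamma$, play $re_I$ for a uniform coordinate $I$, observe $o_t$,
and give SGD the estimate $\frac d{\gamma r}o_te_I$. Otherwise play the SGD
iterate and give it zero. The estimate is unbiased, with
$\sigma^2\le4d^2/(\gamma r^2)$. Each exploration round changes the regret by at
most two. Theorem~\ref{thm:upper} bounds the total by
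$O(\gamma T+\sqrt T+(\sigma T)^{2/3})=O(\sqrt{d/r}\,T^{3/4})$.

Conversely, a learner with gradient feedback can simulate bandit feedback by
reporting $\ip{\hat g_t}{x_t}$. Apply Theorem~\ref{thm:exact} with $\sigma=1$.
Its action set contains a ball of radius $\min\{r_D,r_0/\sqrt m\}$ about the
origin, so $d/r$ is polylogarithmic in $T$.
\end{proof}

\section{Proofs for Section~\ref{sec:prox}}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
Write actions as $a=(a',a'')$, and condition on everything except the erased
vectors $\zeta_t$. Let $P$ be the orthogonal projection onto the complement of
the span of all $x_t''$ and all revealed $\zeta_t$. Its rank is at least $2T$.
For every played action $a$, set
\[
 S_a=P\sum_{t:x_t=a}\zeta_t,\qquad
 p_a=\Bigl(a',\ \frac{a''}2-\frac{S_a}{8\norm{S_a}}\Bigr)\in K,
\]
with the convention $0/0=0$.

We claim that $a\mapsto p_a$ extends to a member of $\Px$. Let
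$\Lambda=\operatorname{diag}(I,\frac12I)$. For played actions $a,b$, the choice
of $P$ gives $\ip a{p_b}=\ip a{\Lambda b}$. Choose $\lambda\in(0,1)$ with
$\lambda\le\frac12\norm{a-b}^2$ for all distinct played $a,b$, and define the
$\lambda$-strongly convex function
\[
 W(p)=\max_a\Bigl\{\ip ap-\tfrac12\ip a{\Lambda a}+\tfrac\lambda2\norm{p-p_a}^2\Bigr\}.
\]
At $p_b$, the term of $b$ exceeds the term of $a$ by
$\frac12\ip{a-b}{\Lambda(a-b)}-\frac\lambda2\norm{p_a-p_b}^2\ge0$. Thus
$b\in\partial W(p_b)$. It follows that $F=W-\frac12\norm\cdot^2+\iota_K$ is
$(1-\lambda)$-weakly convex and satisfies $\prox_F(b)=p_b$.

The regret against this map is
$\frac\sigma4\sum_t\ip{\zeta_t}{x_t''}+\frac\sigma{16}\sum_a\norm{S_a}$.
The first sum has unconditional mean zero. Conditionally,
$\E\norm{S_a}^2=H_a\operatorname{rank}(P)/(4T)\ge H_a/2$, so
\eqref{eq:khinchin} gives $\E\norm{S_a}\ge\sqrt{H_a}/2$.
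\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Let $g'_t$ be a nonzero constant that moves the first coordinate toward its
farther endpoint, and is so small that this endpoint is not reached. All actions
are then distinct, and $\E\sum_a\sqrt{H_a}=T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Set $N=\lceil\sqrt T/\sigma\rceil\le T$, $\tau=\lfloor T/N\rfloor$,
$r=1/(4\sqrt N)$ and $m=\lceil32\log(T+1)\rceil$. Let $K_1=(r\ball^m)^N$, and
draw independent uniform vertices $y_1,\dots,y_N$ of $C^m$. In the $j$th block of
$\tau$ rounds, let $g'_t$ equal $-y_j/2$ in factor $j$ and zero elsewhere. After
round $N\tau$, let $g'_t=0$. Call a round of a block \emph{old} if its action was
played before that block, and \emph{new} otherwise. Let $U$ count the old rounds.

Let $M_j$ be the maximum of zero and of the inner products of $y_j$ with the
$j$th factors of the actions played before block $j$. These actions are
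independent of $y_j$, so $\E M_j\le r\sqrt{2\log(T+1)/m}\le r/4$. Consider the
constant comparator $(ry_1,\dots,ry_N,0)$. The component $g'_t$ contributes
nonnegative regret in every round, and at least $(r-M_j)/2$ in an old round of
block $j$. The other component contributes mean zero. Therefore
\[
 \E\Reg_T(\Px)\ge\frac r2\Bigl(\E U-\frac{N\tau}4\Bigr).
\]
If $\E U\ge N\tau/2$, this is $\Omega(T/\sqrt N)$.

Otherwise, let $n_j\le\tau$ count the erased new rounds of block $j$. The erasure
in a round is independent of the actions up to that round, so
$\E\sum_jn_j\ge N\tau/4$. Each action is new in at most one block. Hence
\[
 \sum_a\sqrt{H_a}\ge\sum_j\sqrt{n_j}\ge\sum_jn_j/\sqrt\tau,
\]
and Lemma~\ref{lem:atoms} gives $\Omega(\sigma\sqrt{NT})$. Both bounds are
$\Omega(\sigma^{1/2}T^{3/4})$. Averaging gives a fixed loss sequence.
\end{proof}

\section{Proofs for Section~\ref{sec:games}}

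\subsection{Upper Bounds}

A sum of $k$ Euclidean martingale differences of norm at most one has norm
greater than $s\sqrt k$ with probability at most $2e^{-s^2/2}$ \citep{pinelis}.
Take $s=O(\sqrt{\log(2nT)})$. With probability $2/3$, every player then has
$\norm{\sum_{t\in I}\xi_t}\le s\sqrt{|I|}$ on every interval $I$. On this event,
\eqref{eq:moments} and the rest of the proof of Theorem~\ref{thm:upper} hold
pathwise with $\sigma=s$. By convexity, every gain under the empirical
distribution is at most the average linearized regret. It suffices to take
$T=O(s^2\eps^{-3})$ for ConCE and $T=O(s^2\eps^{-4})$ for PCE.

\subsection{The Hard Games}

Fix a small $\eps$ and an algorithm making $Q\le\eps^{-4}$ queries. Let
$M=2^{h-1}$ be the least power of two with $M\ge\eps^{-4}+1$, so that
$h=\Theta(\log(1/\eps))$. Put $n=\lceil1/\eps\rceil$ and $\theta=\eps^2$.
Our games have diameters, gradients and oracle errors of size $O(\sqrt h)$.
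Rescaling them to the normalization of Section~\ref{sec:games} divides the
accuracy by $O(h)$, which affects only the logarithmic factors.

The dyadic subintervals $v$ of $[M]$ form $h$ levels. Draw a uniformly random
orthonormal family $(u_v)$ in $\R^m$, and set $y_k=\sum_{v\ni k}u_v$. Fix
vertices $c_v$ of $C^m$ with pairwise inner products at most $1/16$. Every player
has the action set
\[
 K=\sqrt h\,\ball^m\times(C^m)^h\times\ball^{m\times m'},
\]
with points $a=(x,w,z)$. Here $z$ is a matrix with the Frobenius norm, and $w_v$
denotes the component of $w$ for the level of $v$. Draw independent vectors
$\zeta_{i,k}\sim\mathcal N(0,I_{m'}/m')$, and define
\[
 L_{i,k}(a)=\tfrac12\norm{x-y_k}^2-\sum_{v\ni k}\ip{c_v}{w_v}
 +\ip{u_{\{k\}}\zeta_{i,k}^{\mathsf T}}z.
\]
For a threshold $\vartheta>0$, let $\prog_\vartheta(a)$ be the largest value of
$\min v$ among the intervals with
$\max\{|\ip{u_v}x|,\norm{z^{\mathsf T}u_v}\}\ge\vartheta$, or zero if there are
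none. With $\vartheta$ uniform on $[\theta,2\theta]$, the \emph{time} and the loss
of player $i$ are
\[
 k_i=\min\Bigl\{M,\,1+\max_{j\ne i}\prog_\vartheta(a_j)\Bigr\},\qquad
 \ell_i(a_1,\dots,a_n)=\E_\vartheta L_{i,k_i}(a_i).
\]
The law of $k_i$ is continuous in $a_{-i}$ and does not depend on $a_i$. Thus
$\ell_i$ is jointly continuous, and is convex and smooth in $a_i$. On each query,
the oracle draws $\vartheta$ and returns every $\nabla L_{i,k_i}(a_i)$, with fresh
$\mathcal N(0,I_{m'}/m')$ noise added to $\zeta_{i,k_i}$.

We first choose $m$ large in terms of $\eps$, and then choose $m'$ large. Below,
$o(1)$ denotes convergence to zero in probability as $m'\to\infty$, uniformly over
algorithms. To obtain bounded games and noise, project all the Gaussian vectors
onto the ball of radius two. The noise stays centered by symmetry. With
probability $1-o(1)$ nothing is changed, so we analyze the Gaussian experiment.

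Let $\mathcal F$ consist of $(u_v)$, the algorithm's randomness, the oracle's
thresholds, and the noisy copies of the $\zeta_{i,k}$ that the oracle used.
It determines the output $\mu$.

\begin{lemma}\label{lem:causal}
For large $m$, with probability at least $0.99$ there is an
$\mathcal F$-measurable choice of player $i$ with the following property. Let
$(a,k)$ be the action and time of this player under $\mu$ and $\vartheta$. Outside
an \emph{exceptional} event of probability at most $2\eps$,
\begin{equation}\label{eq:causal}
 k\le Q+1,\qquad\text{and}\qquad
 |\ip{u_v}x|,\ \norm{z^{\mathsf T}u_v}<2\theta\ \text{ whenever }\min v\ge k.
\end{equation}
\end{lemma}

\begin{proof}
Consider a modified oracle that, at query $t$, ignores the intervals with
$\min v\ge t$ when computing $\prog_\vartheta$. Against this oracle, query $t$
depends on the frame only through $\{u_v:\min v<t\}$. Given these vectors, every
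other $u_v$ is uniform on the unit sphere of a subspace of dimension at least
$m-2M$. For every action in the query, therefore,
\[
 \E\bigl[\ip{u_v}x^2+\norm{z^{\mathsf T}u_v}^2\bigr]\le\frac{h+1}{m-2M}.
\]
The same holds with $t=Q+1$ for a sample from the output. For large $m$, Markov's
inequality and a union bound show that, with probability $0.99$, the two oracles
give the same run and $\mu$ puts mass at least $1-\eps$ on profiles with
$\max_j\prog_\theta(a_j)\le Q$.

For each profile and threshold, at most one player has strictly greater progress
than all the others. Some player $i$ does so with probability at most
$1/n\le\eps$. Outside these two events, $\prog_\vartheta(a_i)<k_i\le Q+1$, which
gives \eqref{eq:causal}.
\end{proof}

Fix this player and drop the index $i$. Write $\bP$ and $\bE$ for the law of
$(a,k)$. A deviation $\phi$ has gain $\bE[L_k(a)-L_k(\phi(a))]$. From now on,
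suppose that $\mu$ is an $\eps$-ConCE or an $\eps$-PCE. In either case, every test
from Lemma~\ref{lem:test} has gain at most $\eps$. The tests below leave $z$
fixed, so their gains are determined by $\mathcal F$.

\subsection{Tracking with Arbitrary Weights}

Set
\[
 \delta=h^{-4},\qquad\alpha=h^{-7},\qquad p=\eps h^{23}.
\]
The \emph{windows at scale $p$} are the maximal dyadic intervals $v$ that are
singletons or satisfy $\bP(k\in v)\le p$. They partition $[M]$, and we list them
in order as $v_1,\dots,v_J$. The parent of each window has probability above $p$,
so $J\le2h/p$. We call the window containing $k$ \emph{current}.

Let $A_j(x)$ be the sum of $\ip{u_v}x$ over the maximal dyadic subintervals $v$ of
$[\min v_j,M]$. There are at most $h$ of these. Put $A_{J+1}=0$ and
$B_j=A_j-A_{j+1}$. Then
\[
 A_j(y_k)=\one\{k\ge\min v_j\},\qquad B_j(y_k)=\one\{k\in v_j\}.
\]
Each coordinate $\ip{u_v}x$ occurs in $A_j$ for a consecutive range of $j$.
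It thus occurs in at most two of the $B_j$, with coefficient $\pm1$. Each $B_j$
has at most $2h$ terms, and hence
\begin{equation}\label{eq:bessel}
 \sum_jB_j(x)^2\le4h\norm x^2.
\end{equation}
In particular, on $K$ at most $16h^2$ indices have $B_j(x)\ge1/2$. By
\eqref{eq:causal}, outside the exceptional event,
\begin{equation}\label{eq:future}
 |A_j(x)|\le2h\theta\quad\text{and}\quad|B_j(x)|\le4h\theta
 \qquad\text{whenever }\min v_j\ge k.
\end{equation}

\begin{lemma}\label{lem:weighted}
With $\bP$-probability $1-O(1/h)$, the pair $(a,k)$ is not exceptional and its
current window $v_j$ satisfies
\[
 \bP(k\in v_j)\le p,\qquad|B_j(x)-1|\le2\delta,\qquad\ip{c_{v_j}}{w_{v_j}}\ge15/16.
\]
\end{lemma}

\begin{proof}
Using \eqref{eq:bessel}, each function $f$ below has gradient of norm
$O(\alpha h^2)$ and Hessian of norm $O(\alpha h^3+\alpha h/\delta)$ on $K$.
For large $h$, it therefore generates a test. This test changes each $A_j$ and
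$B_j$ by at most $\delta/2$, and changes each loss by $O(\alpha h^3)$. Suppose
that $f$ depends only on $x$ and that the test sends $x$ to $q$. Then
$x-q-\nabla f(q)$ is an outward normal to the ball at $q$, and $y_k$ lies in the
ball. The gain at $(a,k)$ is consequently at least
\begin{equation}\label{eq:gain}
 \ip{q-y_k}{x-q}\ge\ip{q-y_k}{\nabla f(q)}.
\end{equation}

\emph{Step 1: each $A_j$ is close to $0$ or $1$.}
Let $\omega:\R\to[0,1]$ be smooth, with $\omega(s)=0$ for $|s|\le\delta/4$,
$\omega(s)=1$ for $|s|\ge\delta/2$, and $\omega'=O(1/\delta)$. Take
$f=\alpha\psi(A_j(x))$, where $\psi'(s)=\omega(s)(s-1)$. Consider a
non-exceptional pair. If $k<\min v_j$, then \eqref{eq:future} shows that
$|A_j(x)|\le\delta/4$, and the test does nothing. Otherwise \eqref{eq:gain} gives
a gain of at least
\[
 \alpha\,\omega(A_j(q))\,(A_j(q)-1)^2\ge0.
\]
This is at least $\alpha\delta^2/4$ when $A_j(x)$ is farther than $\delta$ from
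$\{0,1\}$. Exceptional pairs cost $O(\eps)$ in total. So $A_j(x)$ is farther than
$\delta$ from $\{0,1\}$ with probability $O(\eps/(\alpha\delta^2))=O(\eps h^{15})$.
For $j=1$, taking $\omega\equiv1$ gives the same bound for the event
$|A_1(x)-1|>\delta$.

Call a pair \emph{regular} if it is not exceptional and avoids all these events.
A pair is regular with probability $1-O(J\eps h^{15})=1-O(h^{-7})$. For a regular
pair, every $B_j(x)$ is within $2\delta$ of $\{-1,0,1\}$. Since $A_1(x)$ is near
one and $A_{J+1}=0$, at least one $B_j(x)$ is within $2\delta$ of one. Call such
windows \emph{active}.

\emph{Step 2: only the current window is active.}
Take $f=\alpha\sum_j\psi(B_j(x))$, where $\psi$ is now a fixed smooth function,
supported in $[1/2,3/2]$, with $\psi(s)=s-1$ on $[3/4,5/4]$. For a regular pair,
\eqref{eq:gain} gives a gain of at least
\[
 \alpha\sum_{j\text{ active}}\bigl(B_j(q)-\one\{k\in v_j\}\bigr).
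\]
The current window contributes at least $-3\delta$ to the sum, and any other
active window contributes at least $1/2$. Let $\beta$ be the probability that a
pair is regular and has another active window. Then
\[
 \eps\ge\alpha(\beta/2-3\delta)-O(\alpha h^3\cdot h^{-7}),
\]
so $\beta=O(h^{-4})$. Call a pair \emph{correct} if it is regular and its current
window is the only active one. A pair is correct with probability $1-O(h^{-4})$.
By \eqref{eq:future}, the current window of a correct pair is not a singleton,
so it has probability at most $p$.

\emph{Step 3: the cube records the window.}
Take $f=-\alpha\sum_j\chi(B_j(x))(1+\ip{c_{v_j}}{w_{v_j}})$. For a correct pair
with current window $v$, the test only replaces $w_v$ by
$\Pi_{C^m}(w_v+\alpha c_v)$. Let $\beta'$ be the probability that a pair is
correct and has $\ip{c_v}{w_v}<15/16$. Lemma~\ref{lem:push} gives
\[
 \eps\ge\alpha\beta'/32-O(\alpha h^3\cdot h^{-4}),
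\]
so $\beta'=O(1/h)$.
\end{proof}

We next pass to a much finer scale. Put
\[
 \lambda=32\eps/\alpha,\qquad p'=8hp\lambda=256\,\eps^2h^{31}.
\]
Let $v'_1,\dots,v'_{J'}$ be the windows at scale $p'$, and let $B'_j$ be their
functionals. These also satisfy \eqref{eq:bessel} and \eqref{eq:future}.

\begin{lemma}\label{lem:fine}
With $\bP$-probability at least $1/16$, the current fine window $v'_j$ has
$B'_j(x)>\lambda/4$.
\end{lemma}

\begin{proof}
The fine windows refine the coarse ones, and each coarse $B_j$ is the sum of the
$B'_l$ over the fine windows inside it. A coarse window of probability at most
$p$ contains at most $2hp/p'=1/(4\lambda)$ fine windows, by the same count of
parents as before.

Take $f=\alpha\sum_l\psi(B'_l(x))$, where $\psi'$ is odd, vanishes on
$[0,\lambda/2]$, equals $\lambda/2$ on $[\lambda,\infty)$, and is linear in
between. By \eqref{eq:bessel}, $\nabla f$ is $4\alpha h$-Lipschitz and has norm
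$O(\alpha h^2)$ on $K$. Let the test send $x$ to $q$, and let $j$ index the
current fine window. By \eqref{eq:gain}, the gain is at least
\[
 \alpha\sum_l\psi'(B'_l(q))B'_l(q)-\alpha\psi'(B'_j(q)).
\]
The sum is always nonnegative. On the event of Lemma~\ref{lem:weighted}, the
current coarse functional is at least $1/2$ at $q$. Its fine terms with
$|B'_l(q)|<\lambda$ contribute at most $1/4$. The sum is therefore at least
$\lambda/8$ on an event of probability at least $1/2$.

For the last term, note that $q$ is obtained by shrinking $x-\nabla f(q)$ toward
zero. The overlap bound preceding \eqref{eq:bessel} gives
$|B'_j(\nabla f(q))|\le2\alpha h\lambda\le\lambda/4$. Thus $B'_j(q)>\lambda/2$
implies $B'_j(x)>\lambda/4$. We conclude that
\[
 \eps\ge\alpha\lambda\Bigl(\frac1{16}-\frac12\bP\bigl(B'_j(x)>\lambda/4\bigr)\Bigr).
\]
Since $\alpha\lambda=32\eps$, the claim follows.
\end{proof}

\subsection{Fitting the Unresolved Signal}

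Write $G_k=u_{\{k\}}\zeta_k^{\mathsf T}$ for the gradient of $L_k$ in $z$.

\begin{lemma}\label{lem:signal}
Suppose that $\mathcal F$ determines at most $M$ Borel functions
$\pi_j:K\to[0,1]$ and disjoint sets $I_j\subseteq[Q+1]$ such that
\[
 \bP(k\in I_j)\le p_0,\qquad\sum_j\bE\bigl[\pi_j(a)\one\{k\in I_j\}\bigr]\ge c.
\]
Then there are matrices $s_j$ of norm at most one with $\bE|\ip{s_j}z|=o(1)$ and
\[
 \bE\Bigl\langle G_k,\,z+\sum_j\pi_j(a)s_j\Bigr\rangle
 \ge\frac{c^{3/2}}{2\sqrt{p_0(2Q+1)}}-O(\eps)-o(1).
\]
\end{lemma}

\begin{proof}
Let $n_l$ be the number of noisy copies of $\zeta_l$, so that $\sum_ln_l\le Q$.
Given $\mathcal F$, the residuals $\rho_l=\zeta_l-\E[\zeta_l\mid\mathcal F]$ are
independent with laws $\mathcal N(0,I_{m'}/(m'(n_l+1)))$. This is unaffected by
adaptivity, since each query depends on the $\zeta_l$ only through earlier
observations. With probability $1-o(1)$, we have $\norm{\zeta_l}\le2$ and
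$\frac14\le(n_l+1)\norm{\rho_l}^2\le4$ for every $l$. Set
\[
 q_{jl}=\bE[\pi_j(a)\one\{k=l\}],\qquad
 N_j=\sum_lq_{jl}u_{\{l\}}\rho_l^{\mathsf T},\qquad s_j=N_j/\norm{N_j},
\]
with $s_j=0$ if $N_j=0$. The conditional law of $s_j$ is invariant under right
multiplication by orthogonal matrices. Hence
$\E[\ip{s_j}Z^2\mid\mathcal F]\le\norm Z^2/m'$ for every
$\mathcal F$-measurable matrix $Z$. This gives $\bE|\ip{s_j}z|=o(1)$. Applied to
$Z=\bE[\pi_j(a)G_k]-N_j$, it also gives
$\bE\ip{G_k}{\pi_j(a)s_j}=\norm{N_j}+o(1)$. Moreover, \eqref{eq:causal} gives
$\bE\ip{G_k}z\ge-O(\eps)$.

It remains to bound $\sum_j\norm{N_j}$. Let $b_j=\sum_{l\in I_j}q_{jl}\le p_0$ and
$\nu_j=\sum_{l\in I_j}(n_l+1)$, and discard the empty sets $I_j$. Then
$\sum_jb_j\ge c$ and $\sum_j\nu_j\le2Q+1$. Orthogonality of the $u_{\{l\}}$ and
Cauchy--Schwarz give $\norm{N_j}\ge b_j/(2\sqrt{\nu_j})$. By Jensen's inequality,
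\[
 \sum_j\frac{b_j}{\sqrt{\nu_j}}\ge\frac{(\sum_jb_j)^{3/2}}{(\sum_jb_j\nu_j)^{1/2}}
 \ge\frac{c^{3/2}}{\sqrt{p_0(2Q+1)}}.\qedhere
\]
\end{proof}

\subsection{The Two Lower Bounds}

If the algorithm succeeds with probability $2/3$ in every game, then for large
$m'$ some successful run also satisfies the conclusions of
Lemmas~\ref{lem:causal} and~\ref{lem:signal}, with all $o(1)$ terms below $\eps$.
We bound $Q$ using such a run.

\paragraph{Conservative correlated equilibria.}
By Lemma~\ref{lem:weighted}, there is a level such that, with probability at least
$1/(2h)$, the event of that lemma holds and the current window has this level.
Let $\chi_v$ be the functions of Lemma~\ref{lem:cube} on the cube of this level,
indexed by its windows $v$ of probability at most $p$. Lemma~\ref{lem:signal}
applies with $\pi_v=\chi_v$, $I_v=v\cap[Q+1]$, $p_0=p$ and $c=1/(2h)$.

Use the resulting matrices $s_v$ in the deviation of Lemma~\ref{lem:cube}. The
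loss is linear in the factors that move. The move in the cube has norm
$O(\sum_v|\ip{s_v}z|)$, so it contributes $o(1)$ to the gain. The move in $z$
contributes $\alpha_0$ times the quantity bounded in Lemma~\ref{lem:signal}.
In an $\eps$-ConCE, it follows that
\[
 \frac{h^{-3/2}}{\sqrt{p(2Q+1)}}=O(\eps),\qquad\text{that is,}\qquad
 Q=\Omega(\eps^{-3}h^{-26}).
\]

\paragraph{Proximal correlated equilibria.}
Let $\omega:\R\to[0,1]$ be smooth, zero below $\lambda/8$ and one above
$\lambda/4$. Define
\[
 \pi_j^0(x)=\omega(B'_j(x))\prod_{l>j}\bigl(1-\omega(B'_l(x))\bigr),\qquad
 \pi_j=\frac{\pi_j^0}2+\frac1{J'}\Bigl(1-\frac12\sum_l\pi_l^0\Bigr).
\]
Since $\sum_l\pi_l^0\le1$, the $\pi_j$ sum to one and are at least $1/(2J')$.
Consider a non-exceptional pair in the event of Lemma~\ref{lem:fine}. We have
$4h\theta\le\lambda/8$. By \eqref{eq:future}, its current fine window $v'_j$ is
not a singleton, and $\pi_j^0(x)=1$. Let $I_j=v'_j\cap[Q+1]$ for non-singleton
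windows, and let $I_j$ be empty otherwise. Lemma~\ref{lem:signal} then applies
with $p_0=p'$ and $c=1/64$.

To use its matrices $s_j$, we construct a proximal map as the gradient of a convex
function \citep[cf.][]{gn}. Choose $\gamma>0$, depending only on $\eps$, such
that $\gamma\norm{\nabla\log\pi_j}\le\eps$ and
$\gamma\norm{\nabla^2\log\pi_j}\le1/2$ everywhere. Set
\[
 W_j(a)=\frac{1-\eps}2\norm x^2+\gamma\log\pi_j(x)+\frac12\norm w^2
 +\frac14\norm z^2-\frac12\ip{s_j}z,\qquad
 W=\gamma\log\sum_je^{W_j/\gamma}.
\]
Each $W_j$ is convex, and $\nabla W_j$ maps $K$ into $K$. Thus $W$ is convex and
$\nabla W$ maps $K$ into $K$. The gradients $\nabla W_j$ are Lipschitz and their
differences are bounded, so $\nabla W$ is globally Lipschitz. The conjugate $W^*$
is therefore strongly convex. Consequently $F=W^*-\frac12\norm\cdot^2+\iota_K$ is
$\rho$-weakly convex for some $\rho<1$, and $\nabla W=\prox_F$ on $K$.

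This deviation fixes $w$. It moves $x$ by at most $2\eps\sqrt h$, at a cost of
$O(h\eps)$. It replaces $z$ by $\frac12z-\frac12\sum_j\tilde\pi_js_j$, where the
weights $\tilde\pi_j$ sum to one and are proportional to
$\pi_j(x)\exp(-\ip{s_j}z/(2\gamma))$. Since $\bE|\ip{s_j}z|=o(1)$ and $\gamma$ is
fixed, we have $\bE|\tilde\pi_j-\pi_j|=o(1)$. The gain in $z$ is thus, up to
$o(1)$, half the quantity bounded in Lemma~\ref{lem:signal}. In an $\eps$-PCE, it
follows that
\[
 \frac1{\sqrt{p'(2Q+1)}}=O(h\eps),\qquad\text{that is,}\qquad
 Q=\Omega(\eps^{-4}h^{-33}).
\]
This completes the proof of Theorem~\ref{thm:games}. \qed

\end{document}
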